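# The Exact Price of Pairwise Differential Measurements in the Rasch Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral estimator of Nguyen and Zhang, like several older methods for the Rasch model, sees the data only through one item-item matrix, which counts the users who respond 1 to one item and 0 to another. We determine how much information this compression can lose. Suppose that each user responds to at most $k$ items and that the item parameters have range $\kappa$. Then the best efficiency, relative to conditional maximum likelihood, that a function of this matrix can guarantee is exactly

$$\mathrm{eff}(k,\kappa)=1-\Big(1-\frac2k\Big)^2\tanh^2\frac\kappa2 .$$

A weighted pairwise likelihood meets this guarantee for every connected assignment and all user parameters. The spectral estimator meets its limiting value $1/\cosh^2(\kappa/2)$, even relative to the Cramér–Rao bound. Both upper bounds yield finite-sample guarantees with sharp leading constants, in which the number of items may grow.

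## 1 Introduction

In the Rasch model [2], the responses $X_{li}\in\{0,1\}$ of users $l\in[n]$ to items $i\in[m]$ are independent, with

$$\Pr(X_{li}=1)=\frac{1}{1+e^{-(\theta^*_l-\beta^*_i)}} .$$

One wants to estimate the item parameters $\beta^*$, and the user parameters $\theta^*$ are a nuisance. Two standard approaches remove the nuisance without assuming a prior.

The first is the conditional maximum likelihood estimate (CMLE) [3], which conditions on each user's total score. It is the usual benchmark for accuracy, but it can be slow on large datasets.

The second records, for each pair of items $(i,j)$, how many users respond 1 to $i$ and 0 to $j$. Nguyen and Zhang [1] call these counts *pairwise differential measurements*. They turn them into a Markov chain on the items and read $\beta^*$ off its stationary distribution. The row-sum method [4], the eigenvector method [5] and the pairwise maximum likelihood estimate (PMLE) [6] use the same counts.

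In the complete-data simulations of [1], the spectral estimator is as accurate as CMLE. Its error bound, however, carries a factor $e^{4\kappa}/\gamma$, where $\gamma$ becomes small as soon as one user is very strong or very weak. The same paper proves a lower bound for estimators that use only pairwise differential measurements, but only for $m=2$. With two items, these counts contain everything that CMLE uses. With more items they do not, which raises a question:

*What fraction of the information about $\beta^*$ survives in the pairwise differential measurements, and how much of it does the spectral estimator extract?*

**Our Contributions:** We answer both parts exactly in the worst case.

- Theorem 3.1 shows that the spectral estimator is within a factor $\cosh^2(\kappa/2)$ of the Cramér–Rao bound. The factor does not depend on the user parameters, the number of items or the assignment.
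- Theorem 3.2 shows that PMLE has efficiency at least $\mathrm{eff}(k,\kappa)$ relative to CMLE. This is at least $4(k-1)/k^2$ for all parameter values.
- Theorem 3.4 shows that for every $k\ge3$ and $\kappa>0$, *no function* of the pairwise differential measurements has a better guarantee. It does not assume unbiasedness.

### 1.1 Notations and Problem Formulation

The assignment is fixed. User $l$ responds to a set $S_l$ of $k_l$ items and has score $r_l=\sum_{i\in S_l}X_{li}$. We discard users with $k_l<2$, who affect neither the estimators nor the information matrices below. Let $k=\max_lk_l$, and let $d$ be the largest number of responses to one item.

We normalize $\mathbf 1^\top\beta^*=0$ and write $\pi_i=e^{\beta_i^*}$ and $\kappa=\max_i\beta^*_i-\min_i\beta^*_i$. For $i\ne j$, define

$$Y_{ij}=\sum_{l:\ i,j\in S_l}\frac1{k_l}X_{li}(1-X_{lj}).$$

The weights $1/k_l$ are those of Mantel and Haenszel [7]. When all $k_l$ are equal, $Y$ is the matrix of [1] up to scale. Section 4 treats unweighted counts.

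For $v\in\mathbb R^m$, put $f_l^v=\sum_{i\in S_l}v_iX_{li}$. Define symmetric matrices $\mathcal I,\mathcal J,L$ by

$$v^\top\mathcal Iv=\sum_l\mathbb E\,\mathrm{Var}(f^v_l\mid r_l),\qquad v^\top\mathcal Jv=\sum_l\min_{z\in\mathbb R}\mathrm{Var}(f_l^v-zr_l),$$

$$v^\top Lv=\sum_l\frac1{k_l}\sum_{\{i,j\}\subseteq S_l}(v_i-v_j)^2 .$$

We write $M^+$ for the pseudoinverse of $M$.

- $\mathcal I$ is the Fisher information of the conditional likelihood. For fixed $m$, $\mathcal I^+$ is the asymptotic covariance of CMLE [3].
- $\mathcal J^+$ is the Cramér–Rao bound for $\beta^*$ when $\theta^*$ is unknown.
- $L$ is the Laplacian of the assignment. We assume that its second smallest eigenvalue $\lambda$ is positive, that is, that the assignment is connected.

All three matrices then have kernel $\mathbb R\mathbf 1$. They satisfy $\mathcal I\preceq\mathcal J\preceq L/4$ and $\lambda\le\|L\|\le d$.

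For finite-sample statements we assume that $|\theta_l^*|,|\beta_i^*|\le R$ for a known $R$. The constants $c,C>0$ depend only on $R$, and they never enter a leading term. Remainders are measured by

$$\varepsilon=\frac d\lambda\sqrt{\frac{\log(md)}{\lambda}} .$$

## 2 Two Pairwise Estimators

**The spectral estimator [1].** Take a stationary distribution $\hat\pi$ of the Markov chain whose off-diagonal transition probabilities are a common positive multiple of $Y_{ij}$. Compute $\log\max\{\hat\pi_i,\ e^{-2R}/(2m)\}$ for each $i$, and center the resulting vector.

**PMLE [6, 8].** Minimize

$$\Lambda(\beta)=\sum_{i\ne j}Y_{ij}\log(1+e^{\beta_i-\beta_j})$$

subject to $\mathbf 1^\top\beta=0$ and $\|\beta\|_\infty\le R+1$. At an interior minimizer, $e^\beta$ is stationary for the chain with rates $Y_{ij}/(e^{\beta_i}+e^{\beta_j})$. PMLE is therefore a self-consistently reweighted spectral estimator, as in [9].

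To treat the two together, let $\omega_{ij}=1$ for the spectral estimator and $\omega_{ij}=1/(\pi_i+\pi_j)$ for PMLE. The reversibility identity of [1] says that $\pi_i\mathbb EY_{ij}=\pi_j\mathbb EY_{ji}$. Define a mean-zero vector $U$ and a Laplacian $H$ by

$$U_i=\sum_{j\neq i}\omega_{ij}(\pi_iY_{ij}-\pi_jY_{ji}),\qquad v^\top Hv=\sum_{i<j}\omega_{ij}\,\pi_i\,\mathbb E[Y_{ij}]\,(v_i-v_j)^2 .$$

Set $\zeta=-H^+U$ and $\Sigma=\mathrm{Cov}(\zeta)$. The next result identifies $\Sigma$ as the covariance of the estimator to first order.

**Proposition 2.1.** *If $\varepsilon\le c$, then with probability at least $1-2d^{-2}$ the output $\beta$ of either estimator satisfies*

$$\|\beta-\beta^*-\zeta\|_2\le C\varepsilon\|\zeta\|_2 .$$

## 3 Theoretical Analysis

We state the upper bounds in Section 3.1 and the matching lower bound in Section 3.2. The proofs are in the appendices.

### 3.1 Finite Sample Error Guarantees

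**Theorem 3.1.** *For every connected assignment and all parameter values, the spectral estimator has $\Sigma\preceq\cosh^2(\kappa/2)\,\mathcal J^+$. If $\varepsilon\le c$, its output satisfies*

$$\mathbb E\|\beta-\beta^*\|_2^2\le(1+C\varepsilon)\cosh^2(\kappa/2)\operatorname{tr}\mathcal J^+ .$$

**Theorem 3.2.** *For every connected assignment and all parameter values, PMLE has $\Sigma\preceq\mathcal I^+/\mathrm{eff}(k,\kappa)$. If $\varepsilon\le c$, its output satisfies*

$$\mathbb E\|\beta-\beta^*\|_2^2\le(1+C\varepsilon)\frac{\operatorname{tr}\mathcal I^+}{\mathrm{eff}(k,\kappa)} .$$

The difficulty is that the pairs supplied by one user are dependent. We handle them jointly, by showing that each user's contribution to $U$ lies in an explicit $L^2$ ball around a multiple of that user's efficient score.

For PMLE, this contribution is the generator of an exclusion process applied to a linear function. The generator has eigenvalues far above the range we need. We replace it by an operator that acts in the same way on linear functions and whose spectrum is controlled by triples of items.

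**Corollary 3.3.** *Show each item to each user independently with probability $p$, where $mp\ge2$ and $np\ge C\log m$. With probability at least $1-2me^{-np/16}$, the assignment satisfies the hypotheses of both theorems, with $\varepsilon=O\big(\sqrt{\log(mnp)/(np)}\big)$.*

### 3.2 Lower Bound for All Pairwise Estimators

**Theorem 3.4.** *Fix $k\ge3$, $\kappa>0$ and $\eta\in(0,1)$. There are a bound $R$ and a sequence of assignments, with $m=k$ and $\varepsilon\to0$, such that the following holds for all but finitely many of them. For every estimator $T$ that is a function of $Y$, there are parameters bounded by $R$, with item range at most $\kappa$, for which*

$$\mathbb E\|T(Y)-\beta^*\|_2^2\ge(1-\eta)\frac{\operatorname{tr}\mathcal I^+}{\mathrm{eff}(k,\kappa)} .$$

*The same holds for functions of the unweighted counts.*

Thus Theorem 3.2 is sharp for every $k\ge3$ and every $\kappa$. Moreover, $\mathcal J^+\preceq\mathcal I^+$, and $1/\mathrm{eff}(k,\kappa)\to\cosh^2(\kappa/2)$ as $k\to\infty$. Hence Theorem 3.1 is sharp too: *among guarantees that depend on $\kappa$ alone, no way of processing $Y$ improves on the spectral estimator.*

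The worst case has one item that differs from the rest, and a population split between very weak and very strong users. The two groups should receive different weights, but $Y$ has already added them together.

## 4 Practical Aspects

**Size of the loss.** The table lists the guaranteed efficiencies relative to CMLE, rounded to two decimals.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| PMLE, $k=3$ | 0.98 | 0.94 | 0.90 | 0.89 |
| PMLE, $k=5$ | 0.92 | 0.79 | 0.67 | 0.64 |
| PMLE, $k=10$ | 0.86 | 0.63 | 0.41 | 0.36 |
| Spectral, any $k$ | 0.79 | 0.42 | 0.07 | 0 |

Theorem 3.2 is proved user by user. Its $\kappa$ may therefore be replaced by the largest range of $\beta^*$ within a single set $S_l$.

**Unweighted counts.** Let $\varrho=k/\min_lk_l$. For the unweighted counts of [1], Theorem 3.1 holds with $\kappa+\log\varrho$ in place of $\kappa$, and with $c,C$ also depending on $\varrho$ (Appendix A.4). Under random sampling with $mp\gg\log n$, $\varrho$ tends to 1 in probability.

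**What is lost.** With complete data, $Y_{ij}-Y_{ji}$ gives the difference between the totals of items $i$ and $j$. So $Y$ and the histogram of user scores together determine the conditional likelihood. The whole loss comes from discarding that histogram.

**Covariates.** The covariance bound of Theorem 3.2 extends to logistic regression with stratum effects, whenever the conditional information is nonsingular. In Lemma A.2, take $v_i$ to be a linear function of the covariates of observation $i$, and take $\kappa$ to be the largest within-stratum range of the log-odds. The resulting estimator is that of Liang [8].

With one binary covariate it is the Mantel–Haenszel estimator of a common odds ratio $\psi$. For tables of size at most $k$, its first-order efficiency relative to conditional maximum likelihood is therefore at least

$$1-\Big(1-\frac2k\Big)^2\Big(\frac{\psi-1}{\psi+1}\Big)^2 .$$

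## 5 Related Works

Nguyen and Zhang [10] extended [1] to entrywise error. Yang and Ma [11] avoid dependence by splitting each user's responses into disjoint pairs. They find the leading constant in the $\ell_2$ error of their estimator and study the asymptotic normality of a weighted PMLE. Their later paper [12] analyzes a spectral version of random pairing. The explicit error bounds in [11, 12] carry the factor $\exp(\kappa+\frac12\max_{l,i}|\theta^*_l-\beta^*_i|)$. Eggen and Verhelst [13] study a different loss, that of conditional relative to marginal likelihood. We know of no earlier sharp bound on the efficiency of pairwise Rasch estimators, and no lower bound that separates all functions of $Y$ from CMLE.

In the Bradley–Terry–Luce model, the spectral method is known to be less efficient than maximum likelihood [14, 15]. There the pair counts are sufficient, which corresponds to $\mathrm{eff}(2,\kappa)=1$.

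The inefficiency of the Mantel–Haenszel estimator away from $\psi=1$ is classical [16, 17], and our worst case has the form of a $1{:}(k-1)$ matched study. What we add is that this case is extremal among all Rasch models, and that no other use of $Y$ avoids it.

Our proofs borrow three ideas. Estimating equations built from Markov generators were developed by Baddeley [18]. The reduction to triples is Caputo's method for bounding spectral gaps from below [19]. The passage to covariances is the usual proof of the matrix Kantorovich inequality [20].

## 6 Conclusion

In the worst case, pairwise differential measurements retain exactly the fraction $\mathrm{eff}(k,\kappa)$ of the conditional information. The spectral estimator attains the best guarantee that is uniform in $k$. Our lower bound lets the user parameters become extreme as $\eta\to0$, so the exact constant under a prescribed range for $\theta^*$ remains open.

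## A Proofs of Upper Bounds

**Proofs overview:** Lemmas A.1 and A.2 are inequalities for a single user. Summing them over users bounds $\Sigma$. Proposition 2.1 then transfers these bounds to the estimators.

### A.1 Preliminaries

For a response vector $x$, let

$$g_{ij}(x)=\pi_ix_i(1-x_j)-\pi_jx_j(1-x_i).$$

Then $v^\top U=\sum_lu_l^v$, where

$$u^v_l=\frac1{k_l}\sum_{\{i,j\}\subseteq S_l}\omega_{ij}(v_i-v_j)\,g_{ij}(X_l).$$

Given the score, a user's response vector has law proportional to $\prod_i\pi_i^{-x_i}$. Exchanging $x_i$ and $x_j$ shows that $\mathbb E[g_{ij}\mid r_l]=0$. Furthermore,

$$\mathbb E[g_{ij}X_{li}]=-\mathbb E[g_{ij}X_{lj}]=\pi_i\,\mathbb E[X_{li}(1-X_{lj})],$$

and $g_{ij}$ is independent of the other responses. With $V=\mathrm{Cov}(U)$, we obtain

$$v^\top Vv=\sum_l\mathbb E(u_l^v)^2,\qquad v^\top Hv=\sum_l\mathbb E[u_l^vf_l^v],\qquad \Sigma=H^+VH^+.\tag{1}$$

In the next two subsections we fix one user, label that user's items $1,\dots,k$, and drop the indices $l$ and $v$.

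### A.2 One user under the spectral estimator

**Lemma A.1.** *Let $\omega_{ij}=1$, and suppose that $0<a\le\pi_i\le b$ for all $i$. Then*

$$\mathbb Eu^2-(a+b)\,\mathbb E[uf]+ab\min_z\mathrm{Var}(f-zr)\le0 .$$

*Proof.* Put $t=e^{\theta^*}$ and

$$p_i=\frac t{t+\pi_i},\qquad q_i=1-p_i,\qquad s_i=p_iq_i,\qquad \xi_i=X_i-p_i .$$

For all $i,j$, including $j=i$, define

$$w_{ij}=q_j\pi_i+p_j\pi_j=q_j(\pi_i+t),\qquad W_i=\sum_{j=1}^kw_{ij}.$$

The number $w_{ij}$ lies between $\pi_i$ and $\pi_j$. Direct expansion gives

$$g_{ij}=w_{ij}\xi_i-w_{ji}\xi_j-(\pi_i-\pi_j)\xi_i\xi_j .$$

The claim is unchanged when a constant is added to $v$, so we may assume that $\sum_jq_jv_j=0$. Then $\sum_jw_{ij}v_j=0$ for every $i$, and

$$ku=\sum_iW_iv_i\xi_i-\sum_{i<j}(\pi_i-\pi_j)(v_i-v_j)\xi_i\xi_j .$$

The variables $\xi_i$ and $\xi_i\xi_j$ are orthogonal. Hence

$$k\,\mathbb E[uf]=\sum_is_iW_iv_i^2,\qquad k^2\,\mathbb Eu^2=\sum_is_iW_i^2v_i^2+\sum_{i<j}s_is_j(\pi_i-\pi_j)^2(v_i-v_j)^2 .$$

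Now use $(v_i-v_j)^2\le2v_i^2+2v_j^2$, and take $z=0$ in the minimum. It follows that $k^2$ times the left side of the claim is at most

$$\sum_is_iv_i^2\Big[2\sum_{j\neq i}s_j(\pi_i-\pi_j)^2-(W_i-ka)(kb-W_i)\Big].$$

We show that each bracket is nonpositive. Write

$$(W_i-ka)(kb-W_i)=\sum_{j,h}(w_{ij}-a)(b-w_{ih}),$$

a sum of nonnegative terms. Fix $j\ne i$.

- The term $(j,j)$ is at least the product of the distances from $w_{ij}$ to $\pi_i$ and to $\pi_j$. That product is $s_j(\pi_i-\pi_j)^2$.
- If $\pi_j\ge\pi_i$, the term $(j,i)$ is at least $p_j(\pi_i-\pi_j)^2$. If $\pi_j<\pi_i$, the same is true of the term $(i,j)$.

Since $p_j\ge s_j$, summing over $j\ne i$ completes the proof. ∎

### A.3 One user under PMLE

**Lemma A.2.** *Let $\omega_{ij}=1/(\pi_i+\pi_j)$, $\tau=\tanh(\kappa/2)$ and $\bar f=f-\mathbb E[f\mid r]$. For every value of $r$,*

$$\mathbb E[(2u-\bar f)^2\mid r]\le(1-2/k)^2\,\tau^2\,\mathbb E[\bar f^2\mid r].$$

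*Proof.* Both sides vanish if $r\in\{0,k\}$. Otherwise, work in $L^2$ of the conditional law given $r$. Let

$$P_{ij}=\mathrm{Id}-\mathbb E[\,\cdot\mid x_h,\ h\ne i,j],\qquad \mathcal G=\sum_{i<j}P_{ij}.$$

Each $P_{ij}$ is an orthogonal projection. Exchanges of two coordinates connect all vectors with score $r$, so $\mathcal G$ is positive definite on mean-zero functions.

Given the other coordinates and $x_i\ne x_j$, we have $x_i=1$ with probability $\pi_j/(\pi_i+\pi_j)$. Therefore

$$P_{ij}\bar f=\omega_{ij}(v_i-v_j)g_{ij},\qquad \mathcal G\bar f=ku .$$

*Step 1: disjoint pairs.* Write $\mathcal G^2=\mathcal K+\mathcal D$, where $\mathcal D$ collects the products $P_{ij}P_{i'j'}$ over disjoint pairs. Two disjoint pairs are independent given their two sums and the remaining coordinates. Their projections therefore commute, and $\mathcal D\succeq0$.

The function $P_{ij}\bar f$ depends only on $(x_i,x_j)$, so $P_{i'j'}$ annihilates it. Hence $\mathcal D\bar f=0$.

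For a triple $Q$ of items, let $\mathcal G_Q$ be the sum of its three projections. Each pair lies in $k-2$ triples, and two distinct overlapping pairs lie in exactly one. Thus

$$\mathcal K=\sum_Q\mathcal G_Q^2-(k-3)\mathcal G,\qquad\sum_Q\mathcal G_Q=(k-2)\mathcal G.\tag{2}$$

*Step 2: triples.* Fixing the coordinates outside $Q$ splits $\mathcal G_Q$ into blocks. A block is zero if $Q$ contains no ones or three ones. Otherwise it has three states, with masses $y_1,y_2,y_3$ proportional either to $(1/\pi_i)_{i\in Q}$ or to $(\pi_i)_{i\in Q}$.

On such a block the three projections have rank one. Their ranges are spanned by the mean-zero functions $(y_2,-y_1,0)$, $(y_3,0,-y_1)$ and $(0,y_3,-y_2)$. The squared cosine between the first two is

$$\frac{y_2y_3}{(y_1+y_2)(y_1+y_3)},$$

and the other two squared cosines follow by symmetry. So on this block

$$\operatorname{tr}\mathcal G_Q=3,\qquad\operatorname{tr}\mathcal G_Q^2=5-\frac{4y_1y_2y_3}{(y_1+y_2)(y_1+y_3)(y_2+y_3)} .$$

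The eigenvalues are consequently $0$ and $(3\pm\sigma)/2$, where $\sigma\ge0$ and

$$\sigma^2=1-\frac{8y_1y_2y_3}{(y_1+y_2)(y_1+y_3)(y_2+y_3)}=1-\frac1{\cosh\alpha\,\cosh\alpha'\,\cosh(\alpha+\alpha')} .$$

Here $2\alpha,2\alpha'\ge0$ are the consecutive gaps between the three item parameters. Since $\cosh\alpha\cosh\alpha'\le\cosh(\alpha+\alpha')\le\cosh(\kappa/2)$, we get $\sigma\le\tau$. Hence

$$\frac{3-\tau}2\,\mathcal G_Q\preceq\mathcal G_Q^2\preceq\frac{3+\tau}2\,\mathcal G_Q .$$

Inserting this in (2) gives

$$\mu_-\mathcal G\preceq\mathcal K\preceq\mu_+\mathcal G,\qquad\mu_\pm=\frac{k\pm(k-2)\tau}2 .\tag{3}$$

*Step 3: a change of inner product.* Restrict all operators to mean-zero functions, and let $\phi(z)=(z-\mu_-)(z-\mu_+)$. The operator $\mathcal C=\mathcal G^{-1}\mathcal K$ is self-adjoint for the inner product $\langle\cdot,\mathcal G\,\cdot\rangle$. By (3), its spectrum lies in $[\mu_-,\mu_+]$. Since $\mathcal D\bar f=0$, we have $\mathcal C\bar f=\mathcal G\bar f$. It follows that

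$$\langle\bar f,\mathcal G\phi(\mathcal G)\bar f\rangle=\big\langle(\mathcal C-\mu_-)\bar f,\ \mathcal G(\mathcal C-\mu_+)\bar f\big\rangle=\langle\bar f,\mathcal G\phi(\mathcal C)\bar f\rangle\le0 .$$

Next, $\mathcal G^2\succeq\mathcal K\succeq\mu_-\mathcal G$, so every eigenvalue $z$ of $\mathcal G$ is at least $\mu_-$. For such $z$,

$$z\phi(z)-\mu_+\phi(z)=(z-\mu_-)(z-\mu_+)^2\ge0 .$$

Therefore $\mu_+\langle\bar f,\phi(\mathcal G)\bar f\rangle\le\langle\bar f,\mathcal G\phi(\mathcal G)\bar f\rangle\le0$. Equivalently,

$$\Big\|\Big(\mathcal G-\frac k2\Big)\bar f\Big\|\le\frac{(k-2)\tau}2\,\|\bar f\| .$$

Multiplying by $2/k$ proves the lemma. ∎

### A.4 Bounding the covariance

Suppose that $F\in\{\mathcal I,\mathcal J\}$ and $a,b>0$ satisfy

$$V\preceq(a+b)H-abF.\tag{4}$$

Put $z=(a+b)/(2ab)$. Expanding $(zF^+-H^+)F(zF^+-H^+)\succeq0$ gives

$$\Sigma\preceq(a+b)H^+-ab\,H^+FH^+\preceq\frac{(a+b)^2}{4ab}F^+ .$$

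For the spectral estimator, sum Lemma A.1 over users and use (1). This gives (4) with $F=\mathcal J$, $a=\min_i\pi_i$ and $b=\max_i\pi_i$. The resulting factor is $\cosh^2(\kappa/2)$.

For PMLE, let $\rho=(1-2/k)\tanh(\kappa/2)$. Average Lemma A.2 over scores and sum over users, using $2\le k_l\le k$. This gives $4V-4H+\mathcal I\preceq\rho^2\mathcal I$, which is (4) with $F=\mathcal I$, $a=(1-\rho)/2$ and $b=(1+\rho)/2$. The resulting factor is $1/(1-\rho^2)=1/\mathrm{eff}(k,\kappa)$.

For unweighted counts, let $\tilde f$ be the centered version of $f-zr$ at the optimal $z$. Lemma A.1 says that $u$ lies in the $L^2$ ball that has the segment $[a\tilde f,b\tilde f]$ as a diameter. Up to a common scale, removing the weights multiplies each $u_l$ by a number in $[1,\varrho]$. The result lies in the ball with diameter $[a\tilde f,\varrho b\tilde f]$. So (4) holds with $\varrho b$ in place of $b$, and the arguments below change only in their constants.

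### A.5 Proof of Proposition 2.1

Write $\ell=\log(md)$. Bounded parameters give $H\succeq cL$, so $\|H^+\|\le C/\lambda$. Since $\lambda\le d$, both $\sqrt{\ell/\lambda}$ and $\sqrt{d\ell}/\lambda$ are at most $\varepsilon$. In particular $\ell\le d$.

**Concentration.** For the spectral estimator, define a matrix $\hat H$ by

$$(\hat Hx)_i=\sum_{j\ne i}(\pi_iY_{ij}x_i-\pi_jY_{ji}x_j).$$

For PMLE, let $\hat H=\nabla^2\Lambda(\beta^*)$. In both cases $\mathbb E\hat H=H$.

The difference $\hat H-H$ is a sum of independent centered matrices $Z_l$, each supported on $S_l\times S_l$. Their absolute row and column sums are at most $C$, so $\|Z_l\|\le C$. Hence $Z_lZ_l^\top$ and $Z_l^\top Z_l$ are both bounded by $C\operatorname{diag}(\mathbf 1_{S_l})$, and their sums over $l$ have norm at most $Cd$. The matrix Bernstein inequality [21, Theorem 1.6] gives

$$\Pr(\|\hat H-H\|\ge x)\le2m\exp\Big(-\frac{cx^2}{d+x}\Big).$$

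Next, changing $X_{li}$ changes $v^\top U$ by at most $Ck_l^{-1}\sum_{j\in S_l}|v_i-v_j|$. By Cauchy–Schwarz, the squares of these bounds sum to at most $Cv^\top Lv$. When $v$ is a column of $H^+$, this is at most $Cv^\top Hv\le C/\lambda$. McDiarmid's inequality therefore gives $\Pr(|\zeta_i|\ge x)\le2e^{-c\lambda x^2}$.

Thus, with probability at least $1-2d^{-2}$,

$$\|\hat H-H\|\le C\sqrt{d\ell}\le C\varepsilon\lambda,\qquad\|\zeta\|_\infty\le C\sqrt{\ell/\lambda}\le C\varepsilon\le\tfrac12 .\tag{5}$$

We work on this event.

**The spectral estimator.** Write $\hat\pi_i=z\pi_i(1+\delta_i)$ with $z>0$ and $\mathbf 1^\top\delta=0$. Stationarity says that $\hat H(\mathbf 1+\delta)=0$, and we have $\hat H\mathbf 1=U$. Hence

$$\delta-\zeta=-H^+(\hat H-H)\delta .$$

By (5), $\|\delta-\zeta\|_2\le C\varepsilon\|\delta\|_2$. For small $\varepsilon$ this implies $\|\delta-\zeta\|_2\le2C\varepsilon\|\zeta\|_2$.

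Before centering, coordinate $i$ of the output equals $\beta_i^*+\log z+F_i(\delta_i)$, where

$$F_i(x)=\log\max\{1+x,\gamma_i\},\qquad\gamma_i=\frac{e^{-2R}}{2mz\pi_i}.$$

The numbers $1+\delta_j$ are nonnegative with mean one, so $1/(mz)$ is a weighted average of the $\pi_j$. It follows that $e^{-4R}/2\le\gamma_i\le1/2$. Thus $F_i$ is $C$-Lipschitz, and $F_i(\zeta_i)=\log(1+\zeta_i)$. Consequently,

$$|F_i(\delta_i)-\zeta_i|\le C|\delta_i-\zeta_i|+C\varepsilon|\zeta_i| .$$

Centering is an orthogonal projection that fixes $\beta^*$ and $\zeta$, so the claim follows.

**PMLE.** The Hessian $\nabla^2\Lambda(\beta)$ is a Laplacian. Its weights differ from those of $\hat H$ by factors between $e^{-2\|\beta-\beta^*\|_\infty}$ and $e^{2\|\beta-\beta^*\|_\infty}$. By (5), $\Lambda$ is therefore $c\lambda$-strongly convex on the feasible set.

The point $\tilde\beta=\beta^*+\zeta$ is feasible. Let $\bar H$ be the average Hessian on the segment from $\beta^*$ to $\tilde\beta$. Since $\nabla\Lambda(\beta^*)=U=-H\zeta$, we have $\nabla\Lambda(\tilde\beta)=(\bar H-H)\zeta$. Using $\|\hat H\|\le Cd$,

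$$\|\bar H-H\|\le Cd\|\zeta\|_\infty+\|\hat H-H\|\le C\varepsilon\lambda .$$

Strong convexity and the optimality of $\beta$ now give

$$c\lambda\|\beta-\tilde\beta\|_2\le\|\nabla\Lambda(\tilde\beta)\|_2\le C\varepsilon\lambda\|\zeta\|_2 .\qquad∎$$

### A.6 Putting it all together

*Proof of Theorems 3.1 and 3.2.* The bounds on $\Sigma$ were proved in Appendix A.4.

Both estimators always satisfy $\|\beta-\beta^*\|_2^2\le Cm$. For PMLE this follows from the constraint. For the spectral estimator it follows from the truncation, the identity $\sum_im\hat\pi_i=m$, and the inequality $\log^2x\le x$ for $x\ge1$. Proposition 2.1 then gives

$$\mathbb E\|\beta-\beta^*\|_2^2\le(1+C\varepsilon)^2\operatorname{tr}\Sigma+Cm/d^2 .$$

The last term is absorbed, because $\operatorname{tr}\mathcal I^+\ge\operatorname{tr}\mathcal J^+\ge4(m-1)/d$ and $1/d\le C\varepsilon$. ∎

*Proof of Corollary 3.3.* Each user contributes to $L$ an orthogonal projection of rank $(k_l-1)_+$. By symmetry, $\mathbb EL$ acts on $\mathbf 1^\perp$ as the scalar

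$$\mu=\frac{n\,\mathbb E(k_1-1)_+}{m-1}\ge\frac{np}2 .$$

The matrix Chernoff inequality [21, Theorem 1.1] gives $\Pr(\lambda\le\mu/2)\le me^{-\mu/8}$. The scalar Chernoff inequality gives $\Pr(d>2np)\le me^{-np/3}$. Substitute $\lambda\ge np/4$ and $d\le2np$ into the definition of $\varepsilon$. ∎

## B Proof of the Lower Bound

We first show that nonlinear functions of a sum of lattice vectors carry no additional information to first order. This is a form of the local central limit theorem, and we give a direct proof.

**Lemma B.1.** *Let $P_\delta$ be a smooth family of strictly positive laws on a finite set, with score $\chi=\partial_\delta\log P_\delta$. Let $y$ be a function on that set whose values are integer vectors. Let $\Pi$ be the projection in $L^2(P_\delta)$ onto the span of $1$ and the coordinates of $y$. For independent samples $X_1,\dots,X_n$, the Fisher information of $Z=\sum_ly(X_l)$ is*

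$$n\|\Pi\chi\|^2+o(n),$$

*locally uniformly in $\delta$.*

*Proof.* The score of $Z$ is $\mathbb E[\sum_l\chi(X_l)\mid Z]$. The part $\sum_l\Pi\chi(X_l)$ is a function of $Z$ and has variance $n\|\Pi\chi\|^2$.

The residual $\chi-\Pi\chi$ has the form $b_x/P_\delta(x)$, where

$$\sum_xb_x=0,\qquad\sum_xb_x\,y(x)=0 .$$

The space of such vectors $b$ does not depend on $\delta$ and has an integer basis. Let $N_x$ count the samples equal to $x$. It suffices to prove, for each integer basis vector $b$, that

$$\|\mathbb E[S_b\mid Z]\|_2^2=o(1/n),\qquad\text{where }S_b=\sum_x\frac{b_xN_x}{nP_\delta(x)} .$$

Let $M$ be the multinomial mass function of $N$, and put $B=M(N-b)/M(N)$. Adding $b$ to $N$ leaves $Z$ unchanged. So for every function $\varphi$ with $|\varphi|\le1$,

$$|\mathbb E[\varphi(Z)(B-1)]|\le\Pr(N+b\text{ has a negative entry}),$$

which is exponentially small in $n$.

On the event that all ratios $N_x/(nP_\delta(x))$ lie in $[1/2,2]$, Taylor's formula gives, for large $n$,

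$$B=\prod_x\frac{N_x!}{(N_x-b_x)!\,(nP_\delta(x))^{b_x}}=1+S_b+O\bigg(\frac1n+\sum_x\Big(\frac{N_x}{nP_\delta(x)}-1\Big)^2\bigg).$$

The complementary event has exponentially small probability, and $B$ is at most polynomial in $n$. Hence $\mathbb E|B-1-S_b|=O(1/n)$.

It follows that $\|\mathbb E[S_b\mid Z]\|_1=O(1/n)$. Also $\|\mathbb E[S_b\mid Z]\|_4\le\|S_b\|_4=O(n^{-1/2})$. Hölder's inequality $\|\cdot\|_2^2\le\|\cdot\|_1^{2/3}\|\cdot\|_4^{4/3}$ now gives the bound $O(n^{-4/3})$. All these estimates are locally uniform in $\delta$. ∎

*Proof of Theorem 3.4.* Let $m=k$, $h=k-1\ge2$ and $\psi=e^\kappa$. We use the item parameters $(\delta,0,\dots,0)$, with $\delta$ close to $\kappa$. A common translation of all parameters turns them into $\beta^*=\delta v$, where $v=e_1-\mathbf 1/m$.

There are two groups of users, and in this proof $n$ denotes the size of the first.

- The first group responds to all items. Its values $t=e^{\theta}$ are drawn independently from a law $G_\delta$ on $\{\nu,1,1/\nu\}$, where $0<\nu<1$.
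- The second group has $Kn$ users with $\theta=0$, who respond to items $2,\dots,m$. Its only purpose is to make the direction $v$ dominate the $\ell_2$ error.

The law $G_\kappa$ gives the three points the masses $w(1-\nu^2)$, $\nu^2$ and $(1-w)(1-\nu^2)$. The constants $w\in(0,1)$, $\nu$ and $K$ are chosen below. Since $\lambda\ge n$ and $d\le(K+1)n$, we have $\varepsilon\to0$.

The responses of the second group are independent of the first, and their law does not depend on $\delta$. Together with these responses, both the weighted and the unweighted counts are determined by the first-group sum

$$Z=\sum_{l\le n}y(X_l),\qquad y(x)=(x_i(1-x_j))_{i\ne j}.$$

*Step 1: a least favorable path.* Inner products below refer to one first-group user at $\delta=\kappa$. With $z=x_2+\dots+x_m$, define

$$y_1=x_1(h-z),\qquad y_2=(1-x_1)z,\qquad y_3=z(h-z).$$

These are the sums of the coordinates of $y$ over their three orbits under permutations of items $2,\dots,m$. Put

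$$g=\psi y_1-y_2=\sum_{j\ge2}g_{1j},\qquad \bar f=x_1-\mathbb E[x_1\mid r].$$

The probability of a response vector $x$ is $e^{-\delta x_1}$ times a function of $r$ and $\delta$. So along any smooth path $G_\delta$, the score $\chi$ is $-x_1$ plus a function of $r$. Since $\mathbb E[g\mid r]=0$, we get

$$\langle\chi,g\rangle=-\langle\bar f,g\rangle .$$

For a user with parameter $t$,

$$\mathbb E_ty_2=\frac{h\psi t}{(\psi+t)(1+t)},\qquad\mathbb E_ty_3=\frac{h(h-1)t}{(1+t)^2}.$$

At $t=\nu$ and $t=1/\nu$, the values of $\mathbb E_ty_3$ agree. The values of $\mathbb E_ty_2$ differ, because $(\psi-1)(1-\nu)\neq0$. At $t=1$, the value of $\mathbb E_ty_3$ is different. The three points $(\mathbb E_ty_2,\mathbb E_ty_3)$ are therefore affinely independent.

Now let the three masses of $G_\delta$ vary linearly in $\delta$ near $\kappa$. By affine independence, their velocities can be chosen to give any prescribed values to $\langle\chi,y_j\rangle=\partial_\delta\mathbb Ey_j$ for $j=2,3$. We prescribe

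$$\langle\chi,y_j\rangle=\alpha\langle g,y_j\rangle\quad(j=2,3),\qquad\alpha=-\frac{\langle\bar f,g\rangle}{\|g\|^2}.$$

Then $\chi-\alpha g$ is orthogonal to $1$, $g$, $y_2$ and $y_3$, and hence also to $y_1$. It is invariant under permutations of items $2,\dots,m$, so it is orthogonal to every coordinate of $y$. Thus $\Pi\chi=\alpha g$, and

$$I_Y:=\|\Pi\chi\|^2=\frac{\langle\bar f,g\rangle^2}{\|g\|^2}.$$

*Step 2: choosing the population.* Both $g$ and $\bar f$ vanish on $\{r=0\}$ and on $\{r=m\}$. On $\{r=1\}$, $g$ equals $\psi h$ if $x_1=1$ and $-1$ otherwise. On $\{r=h\}$, it equals $\psi$ if $x_1=1$ and $-h$ otherwise. Both functions have conditional mean zero, so

$$g=b\bar f\ \text{ on }\{r=1\},\qquad g=a\bar f\ \text{ on }\{r=h\},\qquad b=\psi h+1,\quad a=\psi+h .$$

As $\nu\to0$,

$$\Pr(r=1)=w\nu(h+1/\psi)+O(\nu^2),\qquad\Pr(r=h)=(1-w)\nu(h+\psi)+O(\nu^2).$$

The scores strictly between $1$ and $h$ have total probability $O(\nu^2)$. The conditional laws given $r$ do not depend on $w$ or $\nu$. We can therefore choose $w$ so that the share of $\|\bar f\|^2$ coming from $\{r=1\}$ tends to $a/(a+b)$. With this choice,

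$$\frac{I_Y}{\|\bar f\|^2}\longrightarrow\frac{\big(2ab/(a+b)\big)^2}{ab}=1-\Big(\frac{(h-1)(\psi-1)}{(h+1)(\psi+1)}\Big)^2=\mathrm{eff}(k,\kappa).$$

Fix $\nu$ so small that $\|\bar f\|^2/I_Y\ge(1-\eta/2)/\mathrm{eff}(k,\kappa)$, and take $R=\kappa+\log(1/\nu)$.

*Step 3: from information to risk.* Given $T$, let $\hat\delta$ be $\langle T,v\rangle/\|v\|_2^2$ clipped to $[0,\kappa]$. For $\delta\in[0,\kappa]$,

$$\|T-\beta^*\|_2^2\ge\|v\|_2^2\,(\hat\delta-\delta)^2 .$$

Give $\delta$ a squared-cosine prior on $[\kappa-n^{-1/4},\kappa]$ that vanishes at the endpoints. Its Fisher information is $O(\sqrt n)$. The van Trees inequality [22] bounds the Bayes risk from below by the reciprocal of the sum of the prior information and the average information in the data. By Lemma B.1 and continuity in $\delta$,

$$\mathbb E(\hat\delta-\delta)^2\ge\frac{1-o(1)}{nI_Y}.$$

By Hoeffding's inequality, the empirical law of the first group's parameters is within $n^{-1/4}$ of $G_\delta$ at each atom, except with probability $o(1/n)$. The loss is bounded, so the exceptional event contributes $o(1/n)$. Hence there are a value of $\delta$ and *fixed* user parameters, with empirical law $G_\kappa+o(1)$, for which

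$$\mathbb E\|T-\beta^*\|_2^2\ge(1-o(1))\frac{\|v\|_2^2}{nI_Y}.\tag{6}$$

The $o(1)$ terms do not depend on $T$.

It remains to compute $\operatorname{tr}\mathcal I^+$ at these parameters. By symmetry, $v$ is an eigenvector of $\mathcal I$. The second group contributes nothing in this direction, so $v^\top\mathcal Iv=(1+o(1))\,n\|\bar f\|^2$.

The vectors orthogonal to both $\mathbf 1$ and $v$ are the contrasts among items $2,\dots,m$. On them, the second group alone gives $\mathcal I\succeq Kn/4$. Therefore

$$\operatorname{tr}\mathcal I^+\le(1+o(1))\frac{\|v\|_2^2}{n\|\bar f\|^2}+\frac{4m}{Kn}.\tag{7}$$

Take $K$ to be a sufficiently large constant. By Step 2, the ratio of the right sides of (6) and (7) is then at least $(1-\eta)/\mathrm{eff}(k,\kappa)$ for all large $n$. ∎
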